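# ESTIMATING INTEGRATED SQUARED DENSITY DERIVATIVES FROM RESIDUALS: WHAT UNKNOWN SLOPES COST

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* We estimate the integral of the squared $k$-th derivative of the error density in a linear model with $n$ observations and $p\le n/5$ Gaussian covariates. For sufficiently large Hölder classes of any order $s>k$, with bounded density and fourth moment, we find the minimax rate, logarithms included. If $k=0$ and $s\le 1/4$, one unknown slope already makes the rate slower than it is for observed errors. The loss equals the known price of not knowing $s$, and it is paid only once: for $k=0$ and $p\le n^{1-\delta}$, a single estimator is rate optimal for every $s<1$. For $s>2k+1/4$ we find the largest order of $p$ that permits root-$n$ estimation, and give efficient estimators below that order. For $k=0$, $s\le1/4$, $p\le n^{1/4}$ and bounded slopes, the rate extends to all designs with bounded second moments and bounded one dimensional densities.

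## 1. Introduction

Suppose we observe i.i.d. pairs $(Y_i,Z_i)$, $i=1,\dots,n$, with
$$Y_i=\beta^TZ_i+X_i .$$
Here $\beta\in\mathbb R^p$ is unknown, and the error $X_i$ is independent of $Z_i$ and has density $f$. We wish to estimate $\theta_k(f)=\int\{f^{(k)}(x)\}^2dx$.

Bickel and Ritov (1988) treated the case in which the $X_i$ are observed. For $f$ of smoothness $s$ they showed that the best rate is
$$n^{-1/2}+n^{-\gamma},\qquad \gamma=4(s-k)/(4s+1).$$
One of their motivations is the variance of the Wilcoxon statistic. In regression $\theta_0$ governs the variance of the Wilcoxon estimate of $\beta$ (Jaeckel, 1972), but only residuals are available. This matters because for $s\le1/4$ the optimal bandwidth is at most $1/n$, whereas least squares residuals are in error by about $\sqrt{p/n}$. We ask whether the rates survive.

Consistent estimators of $\theta_0$ from residuals go back to Schweder (1975) and Koul, Sievers and McKean (1987). Efromovich (2005) showed that, for estimating a smooth $f$ itself, residuals can be as good as errors. Mammen (1996) showed that the empirical distribution of residuals can have a dominant bias when $p^2/n\to\infty$. That result concerns a particular estimator and is not a minimax bound. We know of no earlier minimax rates for $\theta_k$ in this model.

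We determine these rates for Gaussian designs. For $k=0$, $s\le1/4$ and fixed $p\geq 1$, the rate is $(\sqrt{\log n}/n)^{\gamma}$. So a one dimensional nuisance parameter, itself estimable at rate $n^{-1/2}$, changes the rate. The effect on adaptation is the reverse. Bickel and Ritov conjectured that their rates can be attained without knowing $s$. Efromovich and Low (1996) disproved this for mean squared error, and the adaptive rate for observed errors is precisely $(\sqrt{\log n}/n)^{\gamma}$ (see Laurent, 2005; Giné and Nickl, 2008). In regression, adaptation over these classes therefore costs nothing.

When $p$ grows, root-$n$ estimation of $\theta_0$ is possible up to the following orders of $p$, and no further.

| smoothness | largest order of $p$ |
|---|---|
| $1/4<s\le 1/2$ | $n^{1-1/(4s)}/\log n$ |
| $1/2\le s<1$ | $n^{1/2}/\log n$ |
| $s\ge1$ | $n^{1-1/(2s)}\log n$ |

Between $1/2$ and $1$, additional smoothness allows no additional covariates.

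## 2. Main results: the estimators and their rates

Write $s=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. Fix $g\in L_2\cap L_\infty$ and $M\ge1$. Let $\mathbf F_s$ be the set of densities with $m$ continuous derivatives such that
$$|f^{(m)}(x+\xi)-f^{(m)}(x)|\le g(x)|\xi|^\alpha\quad(x\in\mathbb R,\ |\xi|<1),\qquad \|f\|_\infty\le M,\qquad \int x^4f\le M .$$
This is the class of Bickel and Ritov with a moment condition added. An intercept can be absorbed into $f$. Throughout, $s>k$, $1\le p\le n/5$ and $n$ is large. Except in Theorem 3, $Z_i\sim N(0,\Sigma)$ with $\Sigma$ nonsingular and unknown. Constants $c,C$ do not depend on $n,p,f,\beta,\Sigma$.

Put
$$\nu_0=n^{2/(4s+1)},\qquad t_0=p\min\{1,\nu_0^2/n\},\qquad \ell=\log(e+t_0).$$
The rate will be $n^{-1/2}+\rho_n$, where
$$\rho_n=\begin{cases}\Big(\dfrac{\sqrt{p\log n}}{n}\Big)^{\gamma}+\min\Big\{\dfrac pn\log\dfrac np,\ \Big(\dfrac{p}{n\log n}\Big)^{s}\Big\}, & s<1\ (\text{so } k=0),\\[3mm] n^{-\gamma}+\Big(\dfrac{p}{n\ell}\Big)^{s-k}, & s\ge1 .\end{cases}\tag{2.1}$$
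The second entry of the minimum is the smaller one only if $p\ge n(\log n)^{-2/(1-s)}$.

Split the sample into a pilot of size $n_0$, with $5p/2\le n_0\le\lceil n/2\rceil$, and two blocks $I_1,I_2$ of size $N=\lfloor (n-n_0)/2\rfloor$. Let $I=I_1\cup I_2$. From the pilot compute the least squares estimate $\hat\beta$, the residual sum of squares $\mathrm{RSS}$, and $\hat\Sigma=n_0^{-1}\sum Z_iZ_i^T$. Write $R_i(b)=Y_i-b^TZ_i$.

The first estimator is for $k=0$. A wrong slope adds independent noise to the errors, which can only lower $\int f^2$. So we maximize over the slope. Let $\nu$ range over the powers of two in $[1,n^2]$, and let $K_\nu$ be the uniform density on $[-1/(2\nu),1/(2\nu)]$. Let $\mathcal N_\nu$ be a $1/\nu$-net of the unit ball of $\mathbb R^p$ with at most $(3\nu)^p$ points. Put $\mathcal B_\nu=\hat\beta+\hat\Sigma^{-1/2}\mathcal N_\nu$ and
$$H_\nu=p\log(3\nu)+3\log n,\qquad M_\nu=6M+\frac{10\nu\log n}{N},\qquad \pi_\nu=C_0\frac{\sqrt{\nu H_\nu}+M_\nu H_\nu}{N},$$
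where $C_0$ is a large constant depending only on $M$. Define
$$\hat f_{\nu b}(x)=\frac1N\sum_{i\in I_1}K_\nu(x-R_i(b)),\qquad U_{\nu b}=\frac1N\sum_{j\in I_2}\min\{\hat f_{\nu b}(R_j(b)),M_\nu\},$$
$$\hat\theta_0=\max_\nu\max_{b\in\mathcal B_\nu}(U_{\nu b}-\pi_\nu),\quad\text{truncated to }[-M,2M].\tag{2.2}$$
The cap $M_\nu$ prevents the maximization from profiting by fitting about $p$ observations exactly. Maximizing the integrated squared residual density is the minimum error entropy principle of Erdogmus and Principe (2002), whose consistency was studied by Fan, Hu, Wu and Zhou (2016). Maximizing a penalized estimate over resolutions is due to Laurent and Massart (2000).

The second estimator keeps $\hat\beta$ and removes the noise that it introduces. Put
$$\bar\tau^2=\frac{3\sqrt M\,p}{n_0},\qquad \hat\tau^2=\min\Big\{\frac{p\,\mathrm{RSS}}{(n_0-p)(n_0-p-1)},\ \bar\tau^2\Big\},\qquad \nu_1^2=\min\Big\{\nu_0^2,\frac{\ell}{24\bar\tau^2}\Big\},$$
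$$K(x)=\frac1{2\pi}\int_{-\nu_1}^{\nu_1}\omega^{2k}e^{\hat\tau^2\omega^2}\cos(\omega x)\,d\omega,\qquad \tilde\theta_k=\frac{\sum_{i\ne j\in I}K(R_i(\hat\beta)-R_j(\hat\beta))}{2N(2N-1)}.\tag{2.3}$$
This is a deconvolution $U$-statistic of the kind studied by Butucea (2007), with a small estimated noise level.

**Theorem 1:** *The following hold uniformly over $f\in\mathbf F_s$, $\beta\in\mathbb R^p$ and $\Sigma$.*

(i) *Take $n_0=\lceil n/2\rceil$. One of the estimators (2.2), (2.3), chosen according to $n,p,s$ and denoted by $T$, satisfies*
$$E\{T-\theta_k(f)\}^2\le C(n^{-1/2}+\rho_n)^2 .$$

(ii) *If $\rho_n=o(n^{-1/2})$, then with a suitable $n_0=o(n)$,*
$$nE\Big[T-\theta_k(f)-\frac2n\sum_{i=1}^n\{(-1)^kf^{(2k)}(X_i)-\theta_k(f)\}\Big]^2\to0.\tag{2.4}$$

(iii) *Let $k=0$ and $p\le n^{1-\delta}$ for some $\delta>0$, and take $n_0=\lceil n/\log n\rceil$. Then $\hat\theta_0$, which depends on $M$ but not on $s$ or $g$, satisfies the conclusions of* (i) *and* (ii) *for every $0<s<1$.*

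The expansion (2.4) is that of the efficient estimator based on the unobserved errors.

For the lower bounds, call $\mathbf F_s$ *large* if $M\ge L$ and $g(x)\ge Le^{-|x|}$ for all $x$, where $L$ is a sufficiently large constant depending only on $s$.

**Theorem 2:** *Let $\mathbf F_s$ be large and let $\Sigma$ be the identity. Then*
$$\inf_T\ \sup_{f\in\mathbf F_s,\ \beta\in\mathbb R^p}P\{|T-\theta_k(f)|\ge c(n^{-1/2}+\rho_n)\}\ge1/3 .$$

**Corollary:** *Let $\mathbf F_s$ be large and $s>2k+1/4$. Put*
$$p^*=\frac{n^{\min\{1-1/(4s),\,1/2\}}}{\log n}\quad(s<1),\qquad p^*=n^{1-1/(2(s-k))}\log n\quad(s\ge1).$$
*Uniformly root-$n$ consistent estimation of $\theta_k$ is possible if and only if $p=O(p^*)$. If $p=o(p^*)$, then (2.4) can be achieved.*

This is read off from (2.1). For $s\ge1$, note that $\ell$ has order $\log n$ whenever $p\ge p^*/\log^2n$, because $s>2k+1/4$.

The slower rate for rough densities does not depend on normality of the design.

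**Theorem 3:** *Let $k=0$, $s\le1/4$, $1\le p\le n^{1/4}$, and let $\mathbf F_s$ be large. Suppose that for every unit vector $v$, the variable $v^TZ_1$ has second moment at most $1$ and a density bounded by a fixed constant. Then the minimax root mean squared error over $f\in\mathbf F_s$ and $|\beta|\le1$ has exact order $(\sqrt{p\log n}/n)^\gamma$. It is attained by (2.2) with no pilot, $\hat\beta=0$ and $\hat\Sigma$ the identity.*

Some condition on the design is needed. If $Z_1=0$ with probability $1/2$, about half of the errors are observed.

The lower bounds start from the random signs of Bickel and Ritov and also mix over $\beta$. Roughly, at the scale of the perturbation there are $n^{cp}$ slopes that yield unrelated sets of residuals. A similar multiplicity, of bandwidths, drives the lower bound of Spokoiny (1996) for adaptive testing. The nets in (2.2) have $n^{O(p)}$ points, and we do not know whether its rate can be attained in polynomial time when $p$ grows.

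## 3. Proofs

We use three lemmas, proved at the end of the section. Let $\tau^2=(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)$.

**Lemma 1:** *For large $n_0$ and a constant $C$ depending only on $M$, we have $E(\hat\tau^2-\tau^2)^2\le Cp/n_0^2$. Moreover, with probability at least $1-Cp^2/n_0^2$,*
$$\Sigma\preceq16\hat\Sigma\quad\text{and}\quad|\hat\Sigma^{1/2}(\hat\beta-\beta)|\le1.\tag{3.1}$$

**Lemma 2:** *Let $\xi$ be standard normal in $\mathbb R^n$, and let $\Pi$ be an independent, uniformly distributed orthogonal projection of rank $n-p$. Let $\kappa$ be distributed as $|\Pi x|$ for a unit vector $x$. Given $\kappa$, let $(\zeta_i,\zeta_i')$, $i\le n$, be i.i.d. standard normal pairs with correlation $\kappa$. Then for square integrable $\Phi$,*
$$E\big[\{E(\Phi(\xi)\mid\Pi,\Pi\xi)\}^2\big]\le E\,\Phi(\zeta)\Phi(\zeta').$$

**Lemma 3:** *Let $\Delta,\Delta'$ be independent and uniform on $\{-1,1\}^\nu$, and let $A$ be a $\nu\times\nu$ matrix with operator norm $\|A\|$. Then $\log E\exp(\Delta^TA\Delta')$ is at most $2\nu\min(\|A\|,\|A\|^2)$. If $\|A\|\le1/2$, it is also at most $\sum A_{jl}^2$.*

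*Proof of Theorem 1:* Write $\theta=\theta_k(f)$. When $s>2k$, let
$$L_I=\theta+\frac1N\sum_{i\in I}\{(-1)^kf^{(2k)}(X_i)-\theta\}.$$

(a) *The estimator $\hat\theta_0$.* Let $s<1$ and $a_n=(\sqrt{p\log n}/n)^\gamma+(p/n)\log(n/p)$. We show that
$$E(\hat\theta_0-L_I)^2\le C(a_n^2+p^2/n_0^2).\tag{3.2}$$

Condition on the pilot, fix $\nu$ and $b\in\mathcal B_\nu$, and drop these subscripts. A residual has the form $R=X+W$, with $W=(\beta-b)^TZ$ independent of $X$. Its density $f_R$ is at most $M$. Let $\bar f=K_\nu*f_R$ and $D=\theta-E\bar f(R)$.

Let $W'$ be an independent copy of $W$, let $\xi\sim K_\nu$ be independent of the rest, and put $V=W-W'-\xi$. Then $\bar f(R)=E\{f(X+V)\mid X,W\}$. Hence
$$D=\tfrac12E\|f(\cdot+V)-f\|_2^2,\qquad E\{\bar f(R)-f(X)\}^2\le 2MD.\tag{3.3}$$
So the bias controls the variance of the linear term, for every slope and every design.

Put $\psi=\min(\hat f,M_\nu)-\bar f$ and $Q=\int(\hat f-M_\nu)_+f_R\ge0$. Let $\mathbb G_j\psi=N^{-1}\sum_{i\in I_j}\psi(R_i)-\int\psi f_R$. By symmetry of $K_\nu$, we have $\int\psi f_R=\mathbb G_1\bar f-Q$. Therefore
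$$U-L_I=-D+S+\mathbb G_2\psi-Q,\qquad S=\frac1N\sum_{i\in I}\{\bar f(R_i)-f(X_i)+D\}.\tag{3.4}$$
By (3.3) and Bernstein's inequality, with probability at least $1-2e^{-H}$,
$$|S|\le C\big(\sqrt{MDH/N}+MH/N\big)\le D+CMH/N.\tag{3.5}$$

We next bound $\|\psi\|_2$. Since $0\le\bar f\le M_\nu$, we have $|\psi|\le M_\nu$ and $\psi^2\le\psi(\hat f-\bar f)$. For $r>0$ let
$$J_r=\sup_\phi\int\phi\,(\hat f-\bar f)=\sup_\phi\mathbb G_1(K_\nu*\phi),$$
the supremum being over $\|\phi\|_2\le r$, $\|\phi\|_\infty\le M_\nu$. Then $EJ_r\le rE\|\hat f-\bar f\|_2\le r\sqrt{\nu/N}$.

We use the following form of the inequality of Bousquet (2002). Let $J$ be the supremum of centred empirical means of $N$ i.i.d. observations, over a separable class of functions bounded by $B$ with variances at most $v$. Then $J\le2EJ+\sqrt{2vH/N}+3BH/N$ with probability at least $1-e^{-H}$.

Here $v=Mr^2$ and $B=M_\nu$. So for $r^2=C(\nu+M_\nu H)/N$ with $C$ large, $J_r\le r^2$ with probability at least $1-e^{-H}$. On this event $\|\psi\|_2\le r$. Indeed, otherwise $\phi=r\psi/\|\psi\|_2$ would give $J_r\ge r\|\psi\|_2>r^2$.

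Now apply Bernstein's inequality conditionally on $I_1$. With probability at least $1-3e^{-H}$,
$$|\mathbb G_2\psi|\le C\big(\sqrt{\nu H}+M_\nu H\big)/N.\tag{3.6}$$
The constants in (3.5) and (3.6) depend only on $M$, and they determine $C_0$. Summing over $\nu$ and $b$, we find that outside an event of probability $O(n^{-2})$, for all $\nu$ and $b$,
$$-2D_{\nu b}-2\pi_\nu-Q_{\nu b}\le U_{\nu b}-\pi_\nu-L_I\le0.$$
Also $L_I\in[-M,2M]$. Hence, outside that event, $|\hat\theta_0-L_I|\le2D_{\nu b}+2\pi_\nu+Q_{\nu b}$ for any $\nu,b$ we care to choose.

Choose for $\nu$ the largest power of two not exceeding
$$\min\Big\{\Big(\frac{n^2}{p\log n}\Big)^{1/(4s+1)},\ \Big(\frac{n}{p\log(n/p)}\Big)^{1/(2s)}\Big\}.$$
We bound the three terms in turn.

On the event (3.1), some $b\in\mathcal B_\nu$ has $EW^2\le16\nu^{-2}$. Since $\|f(\cdot+v)-f\|_2^2\le C|v|^{2s}$ for all $v$, (3.3) gives $D\le C(EV^2)^s\le C\nu^{-2s}\le Ca_n$.

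Next, $H\le Cp\log(n/p)$ and $\sqrt{\nu H}/n\le C(\sqrt{p\log n}/n)^\gamma$. The last quantity is $O(1/\log n)$. So $\nu H(\log n)/n^2\le Ca_n$, and therefore $\pi_\nu\le Ca_n$.

Finally, $N\hat f(x)/\nu$ is binomial with mean at most $NM/\nu$. A binomial variable exceeds $y$ with probability at most $2^{-y}$ once $y$ is six times its mean. Thus
$$EQ^2\le\nu^2\sup_xP\{\hat f(x)>M_\nu\}\le n^4\,2^{-10\log n}\le n^{-2}.$$

On the exceptional events $|\hat\theta_0-L_I|\le3M$. With Lemma 1 this proves (3.2).

(b) *The estimator $\tilde\theta_k$.* Take $n_0=\lceil\varepsilon n\rceil$ with $0<\varepsilon\le1/2$ fixed. Constants in this part may depend on $\varepsilon$. Write $\nu=\nu_1$, which tends to infinity uniformly in $p$, and put
$$d_n=\nu^{-2(s-k)}\asymp n^{-\gamma}+\{p/(n\ell)\}^{s-k},\qquad \Lambda=e^{\bar\tau^2\nu^2}.$$
We have $\Lambda^3\le(e+t_0)^{1/8}$ and $t_0\le p$. Also $(\nu_0/\nu)^2\ge c\max(1,t_0/\ell)\ge c(e+t_0)^{1/2}$. Since $\nu_0^{2s+1/2}=n$, it follows that
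$$\Lambda^3\le C\min\{\sqrt p,\ n\nu^{-2s-1/2}\}.\tag{3.7}$$

Let $\chi$ be the characteristic function of $f$. Apply Plancherel's identity to the Hölder condition with $\xi=1/(2\lambda)$, $\lambda\geq1$. This gives $\int_{\lambda\le|\omega|\le2\lambda}|\chi|^2\le C\lambda^{-2s}$. Summing over dyadic blocks and using $\int|\chi|^2\le2\pi M$, we get
$$\int_{|\omega|\ge\lambda}|\chi|^2\le C\lambda^{-2s}\qquad(\lambda>0).\tag{3.8}$$
Now fix $\lambda=\min(\nu,1/\bar\tau)$. For $j\ge0$, (3.8) and the inequality $(\bar\tau\nu)^{2s}\le C\Lambda$ give
$$\int_{|\omega|\le\lambda}|\omega|^j|\chi|^2\le\begin{cases}C(1+\nu^{j-2s}),&j\ne2s,\\ C\log(e+\lambda),&j=2s,\end{cases}\qquad\int_{\lambda<|\omega|\le\nu}|\omega|^j|\chi|^2\le C\Lambda\nu^{j-2s}.\tag{3.9}$$

Given the pilot, the residuals $R_i=X_i+W_i$ are i.i.d., with $W_i\sim N(0,\tau^2)$. Put $\partial=\hat\tau^2-\tau^2$. The conditional mean of $\tilde\theta_k$ is
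$$\frac1{2\pi}\int_{|\omega|\le\nu}\omega^{2k}e^{\partial\omega^2}|\chi|^2 .$$
Since $|e^{\partial\omega^2}-1|\le|\partial|\,\omega^2e^{\bar\tau^2\omega^2}$, (3.8) and (3.9) bound the conditional bias by
$$Cd_n+C|\partial|\{\log(n/p)+\Lambda^2\nu^2d_n\}.$$
By Lemma 1, $(E\partial^2)^{1/2}\le C\sqrt p/n$. Also $\nu^2\sqrt p/n\le C\Lambda/\sqrt p$. So by (3.7) the root mean square of the conditional bias is at most
$$Cd_n+Cn^{-1/2}\sqrt{p/n}\,\log(n/p).\tag{3.10}$$

Consider now the conditional Hoeffding decomposition. Its degenerate part has variance at most
$$Cn^{-2}M\|K\|_2^2\le Cn^{-2}\Lambda^2\nu^{4k+1}\le Cd_n^2 .$$
Its linear part is $N^{-1}\sum_{i\in I}\{q(R_i)-Eq(R)\}$, where $q$ has Fourier transform $\omega^{2k}e^{(\hat\tau^2-\tau^2/2)\omega^2}\chi(\omega)1\{|\omega|\le\nu\}$.

Write $q=q_1+q_2$, where $q_1$ contains the frequencies up to $\lambda$. By (3.9) and (3.7),
$$\|q_1\|_2^2\le C\{1+\nu^{4k-2s}\log\nu\}\le C(1+nd_n^2),\qquad\|q_2\|_2^2\le C\Lambda^3\nu^{4k-2s}\le Cnd_n^2.$$
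The residual density is at most $M$, so these bound the variance of the linear part. We obtain
$$E(\tilde\theta_k-\theta)^2\le C(n^{-1}+d_n^2).\tag{3.11}$$

Suppose further that $d_n=o(n^{-1/2})$. Then $s>2k+1/4$, $p=o(n)$ and $\lambda\to\infty$. The bias (3.10), the degenerate part and the contribution of $q_2$ are all $o(n^{-1/2})$ in mean square.

With $q_0=(-1)^kf^{(2k)}$, we have
$$E\{q_1(R)-q_0(X)\}^2\le2ME\|q_1-q_0\|_2^2+2ME\|q_0(\cdot+W)-q_0\|_2^2.$$
Each term is the integral of $\omega^{4k}|\chi|^2$ against a bounded multiplier. By Lemma 1, these multipliers tend to zero uniformly on compact sets. By (3.8), both terms tend to zero uniformly in $f$. Hence
$$nE(\tilde\theta_k-L_I)^2\to0.\tag{3.12}$$

(c) *Conclusion.* For $s\ge1$, part (i) is (3.11). For $s<1$, use $\hat\theta_0$ and (3.2), unless the second entry of the minimum in (2.1) is the smaller. In that case $\ell\asymp\log n$, and we use $\tilde\theta_0$ and (3.11).

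The mean squared difference between $L_I$ and its full sample version is $O(n_0/n^2)$. So (iii) follows from (3.2), since there $p/n_0\le Ca_n$ and $a_n=\rho_n$. Part (iii) contains (ii) for $s<1$, because $\rho_n=o(n^{-1/2})$ then forces $p\le\sqrt n$. For $s\ge1$, part (ii) follows from (3.12) by letting $\varepsilon\to0$ slowly enough. □

*Proof of Theorem 2:* It suffices to prove the bound separately for each term of the rate. We use the standard two-prior bound. If the values of $\theta_k$ under two priors are at least $2r$ apart, and the two laws of the data are within $1/3$ in total variation, then every estimator errs by at least $r$ with probability at least $1/3$ at some parameter value.

For the term $n^{-1/2}$, take $\beta=0$ and normal errors with standard deviations $1$ and $1+cn^{-1/2}$.

For the other terms we prove the following claim. Let $\nu$ exceed a suitable constant, and put
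$$t=p\nu^2/n,\qquad h=\min\{n\nu^{-2s},\ n^2\nu^{-4s-1}\}.$$
If, for a constant $C_1$,
$$h\le C_1\min\{e^{t/50},\ p\log(e+t)\},\tag{3.13}$$
then the lower bound holds with rate $\nu^{-2(s-k)}$. Condition (3.13) is preserved when $\nu$ increases, so we may take $\nu$ to be an integer.

*The densities.* Let $\varphi$ be the standard normal density, and let $w$ be the wavelet of Meyer (1992). It is a real Schwartz function with orthonormal integer translates and $w(1-x)=w(x)$, and its Fourier transform vanishes on $[-1,1]$. For $\Delta\in\{-1,1\}^\nu$ and small $\eta>0$, put
$$u_\Delta(x)=\eta\nu^{-s}\sum_{j=0}^{\nu-1}\Delta_j\{w(\nu x-j)-w(\nu x+j+1)\},\qquad f_\Delta=\varphi\,(1+u_\Delta).$$
The function $u_\Delta$ is odd, and $\|u_\Delta^{(i)}\|_\infty\le C_i\eta\nu^{i-s}$. So $f_\Delta$ is a density. For $|\xi|<1$, the increment of $(\varphi u_\Delta)^{(m)}$ between $x$ and $x+\xi$ is at most
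$$Ce^{-|x|}\nu^{-\alpha}\min(1,\nu|\xi|)\le Ce^{-|x|}|\xi|^\alpha .$$
Thus $f_\Delta\in\mathbf F_s$.

By Plancherel's identity, $\|u_\Delta^{(k)}\|_2\ge\nu^k\|u_\Delta\|_2\ge\eta\nu^{k-s}$. The part of this norm outside $[-2,2]$ is $O(\eta\nu^{k-s-1})$. So is the norm of the other Leibniz terms in $(\varphi u_\Delta)^{(k)}$. Since $\varphi$ is even and $\varphi u_\Delta$ is odd,
$$\theta_k(f_\Delta)-\theta_k(\varphi)=\|(\varphi u_\Delta)^{(k)}\|_2^2\ge c\eta^2\nu^{-2(s-k)}.\tag{3.14}$$
We compare $f=\varphi$ with $f=f_\Delta$, where $\Delta$ is uniform.

*Removing the slopes.* Under both hypotheses let $\beta$ have independent $N(0,\sigma^2)$ coordinates. Let $\mathbf Z$ be the design matrix, $\mathbf X$ the error vector, and $\Pi$ the projection orthogonal to the columns of $\mathbf Z$. The data are equivalent to $(\mathbf Z,\Pi\mathbf X,\beta+\mathbf b)$, where $\mathbf b=(\mathbf Z^T\mathbf Z)^{-1}\mathbf Z^T\mathbf X$.

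Replacing $\beta+\mathbf b$ by $\beta$ changes the law by at most $E\min(1,|\mathbf b|/\sigma)$ in total variation. This tends to zero as $\sigma\to\infty$. It therefore suffices to show that the chi-square divergence $\chi^2$ between the two laws of $(\mathbf Z,\Pi\mathbf X)$ is at most $1/4$.

Their likelihood ratio is $E\{\Phi(\mathbf X)\mid\Pi,\Pi\mathbf X\}$, computed under normal errors, where $\Phi(x)=E_\Delta\prod_i\{1+u_\Delta(x_i)\}$. By Lemma 2 and the oddness of $u_\Delta$,
$$1+\chi^2\le E\exp\big[nE\{u_\Delta(\zeta_1)u_{\Delta'}(\zeta_1')\mid\kappa,\Delta,\Delta'\}\big].\tag{3.15}$$

*The second moment.* Let $u,u'$ be Schwartz functions whose Fourier transforms vanish on $[-\nu,\nu]$. For $|\omega|,|\omega'|\ge\nu$,
$$\omega^2+\omega'^2+2\kappa\omega\omega'\ge(|\omega|-|\omega'|)^2+2(1-\kappa)\nu^2.$$
Fourier inversion and Schur's test therefore give
$$|E\{u(\zeta_1)u'(\zeta_1')\mid\kappa\}|\le Ce^{-(1-\kappa)\nu^2}\|u\|_2\|u'\|_2.$$
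So the exponent in (3.15) has the form $\Delta^TA\Delta'$, with $\|A\|\le C\eta^2n\nu^{-2s-1}e^{-(1-\kappa)\nu^2}$.

Write $1-\kappa^2=pG/n$, so that $(1-\kappa)\nu^2\ge tG/2$. Lemma 3 gives
$$1+\chi^2\le E\exp(C_2\eta^2\,\Xi),\qquad\Xi=he^{-tG/2}.\tag{3.16}$$
The variable $pG/n$ is the squared length of a uniform rank $p$ projection of a unit vector. Hence $P(G\le x)\le(ex)^{p/2}$ for $0<x<1$ (Dasgupta and Gupta, 2003, Lemma 2.2).

If $G\ge e^{-3}$, then $\Xi\le C_1$ by (3.13). For any $G\le1$,
$$e^{-tG/2}\log(e+t)\le\log(1/G)+e^{-tG/2}\log(e+tG)\le\log(1/G)+1.$$
So (3.13) gives $\Xi\le C_1p(j+2)$ when $e^{-j-1}\le G<e^{-j}$. Consequently
$$E\exp\{\Xi/(8C_1)\}\le e^{1/8}+\sum_{j\ge3}e^{(1-j)p/2+(j+2)p/8}<4.$$
By Jensen's inequality, $1+\chi^2\le4^{8C_1C_2\eta^2}\le5/4$ for small $\eta$. With (3.14), this proves the claim.

*The choice of $\nu$.* Four choices yield the terms of (2.1).

1. For $\nu=\nu_0$ we have $h\le1$. This gives $n^{-\gamma}$.

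2. For $s\ge1$, take $\nu^2=25(4s+1)\ell n/p$. Then $h\le n\nu^{-2}\le p$. Also $h\le(\nu_0/\nu)^{4s+1}\le t_0^{(4s+1)/2}\le e^{t/50}$. This gives $\{p/(n\ell)\}^{s-k}$.

3. For $s<1$, take for $\nu$ the larger of $[n/\{p\log(n/p)\}]^{1/(2s)}$ and $\{50(n/p)\log n\}^{1/2}$. Then $h\le n\le e^{t/50}$ and $h\le p\log(n/p)$. Moreover $t\ge(n/p)^{1/s-1}\{\log(n/p)\}^{-1/s}$, so $\log(e+t)\ge c\log(n/p)$. This gives the minimum in (2.1).

4. For $s\le1/2$, take $\nu=\{n^2/(p\log n)\}^{1/(4s+1)}$. Then $h\le p\log n$ and $t\ge n^{1/3}/\log^2n$. This gives $(\sqrt{p\log n}/n)^\gamma$.

For $1/2<s<1$ the last term needs no separate argument. There $\gamma>2/3$, so
$$(\sqrt{p\log n}/n)^\gamma\le C(\sqrt p/n)^{2/3}\le C\min\{n^{-1/3},\ \max(p/n,\,n^{-1/2})\}.$$
The right side is at most a constant times the sum of $n^{-1/2}$ and the minimum in (2.1). □

*Proof of Theorem 3:* Part (a) above used normality only to find $b\in\mathcal B_\nu$ with $EW^2\le16\nu^{-2}$. Such a $b$ now always exists. So (3.2) holds without its last term. This gives the upper bound, because $(\sqrt{p\log n}/n)^\gamma$ is the dominant term here.

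For the lower bound, let $f_0$ be a smooth positive density, equal to a constant $c_0$ on $[-1,2]$ and proportional to $\varphi$ outside $[-2,3]$. Let $w$ now be a smooth function supported in $[0,1]$, with $\int w=0$ and $\int w^2=1$. Put
$$\nu=\lceil\{n^2/(p\log n)\}^{1/(4s+1)}\rceil,\qquad v_\Delta(x)=\eta\nu^{-s}\sum_{j=0}^{\nu-1}\Delta_jw(\nu x-j).$$
Then $f_0+v_\Delta\in\mathbf F_s$ and $\theta_0(f_0+v_\Delta)=\theta_0(f_0)+\eta^2\nu^{-2s}$. We compare $(f,\beta)=(f_0,0)$ with $f=f_0+v_\Delta$, where $\Delta$ is uniform and $\beta$ is uniform on the ball of radius $n^{-17/32}$.

Under the alternative, replace the conditional density of $Y$ given $Z=z$ by
$$f_0(y)+v_\Delta(y-\beta^Tz)\,1\{|\beta^Tz|\le1\}.$$
If $|\beta^Tz|\le1$, this agrees with the true density wherever $v_\Delta(y-\beta^Tz)\ne0$. Since $f_0$ has finite Fisher information, the squared Hellinger distance between the two is at most $C(\beta^Tz)^2$ for every $z$. For the whole sample it is $O(n^{-1/16})$, so the replacement is harmless.

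For the modified mixture, $1+\chi^2\le E\exp(\Delta^TA\Delta')$. Here $(\Delta',\beta')$ is an independent copy of $(\Delta,\beta)$, and $A=c_0^{-1}\eta^2n\nu^{-2s-1}\Gamma$, where
$$\Gamma_{jl}=E_Z\big[r\{j-l+\nu(\beta-\beta')^TZ\};\ |\beta^TZ|\le1,\ |\beta'^TZ|\le1\big],\qquad r(y)=\int w(x)w(x+y)\,dx.$$
We have $|r|\le1$, and $r$ vanishes outside $(-1,1)$. So the absolute row and column sums of $\Gamma$ are at most $2$. The density assumption gives $|\Gamma_{jl}|\le C\min\{1,1/(\nu|\beta-\beta'|)\}$.

Also $\nu\ge n^{7/8}/\sqrt{\log n}$, so $\|A\|^2\le Cp(\log n)/\nu\to0$. Lemma 3 yields
$$1+\chi^2\le E\exp\Big[C\eta^4p\log n\,\min\Big\{1,\frac1{\nu|\beta-\beta'|}\Big\}\Big].$$
The event $|\beta-\beta'|\le n^{-9/16}$ has probability at most $n^{-p/32}$. Off this event $\nu|\beta-\beta'|\ge n^{5/16}/\sqrt{\log n}$, and the exponent tends to zero because $p\le n^{1/4}$. Hence $\chi^2\to0$ if $C\eta^4<1/32$. The two-prior bound completes the proof. □

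*Proof of Lemma 1:* We may take $\Sigma$ to be the identity. Let $\mathbf X$ be the vector of pilot errors, and let $\tilde\tau^2$ be $\hat\tau^2$ before truncation. By rotation invariance of the design, the conditional law of $(\tau^2,\tilde\tau^2)/|\mathbf X|^2$ given $\mathbf X$ does not depend on $\mathbf X$. Also $E|\mathbf X|^4\le Mn_0^2$, while $E|\mathbf X|^4\ge n_0^2$ for standard normal errors. So $E(\tilde\tau^2-\tau^2)^2$ is at most $M$ times its value for standard normal errors.

For those errors, $\mathrm{RSS}\sim\chi^2_{n_0-p}$, and $\tau^2$ is a ratio $\chi_p^2/\chi^2_{n_0-p+1}$ of independent variables. Thus $\tilde\tau^2$ and $\tau^2$ both have mean $p/(n_0-p-1)$ and variance $O(p/n_0^2)$.

In general $\tilde\tau^2\le3p|\mathbf X|^2/n_0^2$ and $E|\mathbf X|^2\le n_0\sqrt M$. Hence
$$E(\tilde\tau^2-\bar\tau^2)_+^2\le9(p/n_0)^2\operatorname{var}(|\mathbf X|^2/n_0)\le9Mp^2/n_0^3.$$
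This proves the first assertion. It also gives $P(\tau>1/2)\le16E\tau^4\le Cp^2/n_0^2$.

The singular values of an $n_0\times p$ standard normal matrix lie within $\sqrt p+y$ of $\sqrt{n_0}$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). Taking $y=\sqrt{n_0}/10$ puts the eigenvalues of $\hat\Sigma$ in $[1/16,4]$. Together with $\tau\le1/2$, this gives (3.1). □

*Proof of Lemma 2:* Expand $\Phi$ in Hermite polynomials, with symmetric coefficient tensors $T_d$ normalized so that $E\Phi(\xi)^2=\sum_d|T_d|^2$. Conditioning on $\Pi\xi$ replaces $T_d$ by $\Pi^{\otimes d}T_d$. The two sides of the asserted inequality are therefore
$$\sum_d\langle T_d,(E\,\Pi^{\otimes d})T_d\rangle\qquad\text{and}\qquad\sum_d(E\kappa^d)|T_d|^2.$$
It remains to bound by $E\kappa^d$ the eigenvalues of the self-adjoint operator $E\,\Pi^{\otimes d}$ on symmetric tensors. We follow an argument of Diakonikolas, Kane, Ren and Sun (2023).

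Let $T$ be an eigenvector with eigenvalue $\mu$. Let the unit vector $x$ maximize $|\langle T,x^{\otimes d}\rangle|$. The maximum is positive because $T$ is symmetric and nonzero. Then
$$|\mu|\,|\langle T,x^{\otimes d}\rangle|=|E\langle T,(\Pi x)^{\otimes d}\rangle|\le E|\Pi x|^d\,|\langle T,x^{\otimes d}\rangle|,$$
so $|\mu|\le E\kappa^d$. □

*Proof of Lemma 3:* Since $\cosh x\le e^{x^2/2}$, the expectation does not decrease when $\Delta$, and then $\Delta'$, is replaced by a standard normal vector. If $\|A\|\le1/2$, the resulting expectation is $\det(I-A^TA)^{-1/2}$. Its logarithm is at most $\sum A_{jl}^2\le\nu\|A\|^2$. If $\|A\|>1/2$, use $\Delta^TA\Delta'\le\nu\|A\|$. □

## References

Bickel, P. J. and Ritov, Y. (1988): Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā* A, **50**, 381–393.

Bousquet, O. (2002): A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, **334**, 495–500.

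Butucea, C. (2007): Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.*, **35**, 1907–1930.

Dasgupta, S. and Gupta, A. (2003): An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, **22**, 60–65.

Davidson, K. R. and Szarek, S. J. (2001): Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, I, North-Holland, 317–366.

Diakonikolas, I., Kane, D. M., Ren, L. and Sun, Y. (2023): SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *Adv. Neural Inf. Process. Syst.*, **36**; arXiv:2403.04744.

Efromovich, S. (2005): Estimation of the density of regression errors. *Ann. Statist.*, **33**, 2194–2227.

Efromovich, S. and Low, M. (1996): On Bickel and Ritov's conjecture about adaptive estimation of the integral of the square of density derivative. *Ann. Statist.*, **24**, 682–686.

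Erdogmus, D. and Principe, J. C. (2002): An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems. *IEEE Trans. Signal Process.*, **50**, 1780–1786.

Fan, J., Hu, T., Wu, Q. and Zhou, D.-X. (2016): Consistency analysis of an empirical minimum error entropy algorithm. *Appl. Comput. Harmon. Anal.*, **41**, 164–189.

Giné, E. and Nickl, R. (2008): A simple adaptive estimator of the integrated square of a density. *Bernoulli*, **14**, 47–61.

Jaeckel, L. A. (1972): Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, **43**, 1449–1458.

Koul, H. L., Sievers, G. L. and McKean, J. W. (1987): An estimator of the scale parameter for the rank analysis of linear models under general score functions. *Scand. J. Statist.*, **14**, 131–141.

Laurent, B. (2005): Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM Probab. Stat.*, **9**, 1–18.

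Laurent, B. and Massart, P. (2000): Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.

Mammen, E. (1996): Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, **24**, 307–335.

Meyer, Y. (1992): *Wavelets and Operators*, Cambridge University Press.

Schweder, T. (1975): Window estimation of the asymptotic variance of rank estimators of location. *Scand. J. Statist.*, **2**, 113–126.

Spokoiny, V. G. (1996): Adaptive hypothesis testing using wavelets. *Ann. Statist.*, **24**, 2477–2498.
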